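# OPTIMAL CONTROL OF STOCHASTIC NETWORKS – A SHORT PROOF OF THE FLUID BOUND AND OF ITS ATTAINMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bäuerle (2002) connects a controlled Markovian network with its fluid model in two steps: the fluid value is a lower bound for the cost, and minimizers of the average cost optimality equation attain this bound under fluid scaling. We give short, self-contained proofs. The lower bound is proved in its original generality. Attainment is proved for scheduling and routing problems, under either the usual traffic conditions or strictly positive holding costs, and for every non-negative solution of the optimality equation with at most quadratic growth. This includes the solution constructed by Bäuerle. The growth condition is missing from the original statement, and an example shows that the statement is false without it. The proof rests on one drift inequality and uses no fluid limits, stability theory or policy iteration.

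**Keywords**

Stochastic network, fluid model, relative value function, asymptotic optimality, quadratic drift

## 1 Introduction

Average cost optimal decision rules for a queueing network are usually obtained as minimizers in the optimality equation

$$G=\min_{u\in D(x)}\Big[c\cdot x+\sum_{x'}q(x,u,x')h(x')\Big]. \tag{1}$$

Since (1) can rarely be solved, one compares the network with a deterministic *fluid problem*. Bäuerle (2002) gives the two halves of this comparison. Her Theorem 4 says that the fluid value bounds the cost of every decision rule from below. Her Theorem 7 says that the optimal rules obtained from (1) attain the bound when the initial state is large.

The first half follows by averaging. The difficulty lies in the second, which she deduces from two theorems of Meyn (1997), one on $L_2$-stability of fluid limits and one on policy iteration. Meyn (2001) shows that an optimized network has an optimal fluid limit model (see also Meyn (2008)). The obstacle to imitating a fluid trajectory is that it may prescribe service for a buffer which happens to be empty. This has been overcome by periodic review with safety stocks (Maglaras (2000)), by modifying a piecewise constant optimal control (Bäuerle (2000)), and by perturbing the fluid value function (Meyn (2005)). For discounted cost, Pang/Day (2007) work with the Skorokhod problem.

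Our observation is that empty buffers need not be avoided. Holding costs are non-negative, so only the *excess* of the queue lengths over the fluid trajectory matters. Apply the fluid control as it stands, and drop any service assigned to an empty buffer. A buffer with positive excess is not empty. It is therefore served at the planned rate and fed at no more than the planned rate. Consequently the mean square of the excess grows at most linearly in time, and this is all that the proof needs.

The results are as follows.

(i) The fluid value is a lower bound for the finite horizon, total and discounted cost in the general model (Theorem 2).

(ii) Consider a scheduling or routing problem in which the traffic conditions hold or all holding costs are positive. If $h\ge0$ solves (1) and grows at most quadratically, then every minimizer is asymptotically optimal (Theorem 4 and Corollary 5).

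(iii) Under the traffic conditions, the vanishing discount solution, which is the one constructed in Bäuerle's Corollary 6, has at most quadratic growth (Corollary 5). For arbitrary non-negative solutions her Theorem 7 fails, even if $G$ is the optimal average cost and the minimizer is average cost optimal (section 7).

The idea behind (i), that the mean trajectory is a fluid trajectory, is Bäuerle's. Her proof is already short, and we only remove the martingale and the appeal to optimal rules. The substantial simplification is in (ii). The plan of bounding $h$ by the cost of a policy which imitates the fluid model comes from the work cited above. Quadratic drift estimates are classical (Tassiulas/Ephremides (1992), Kumar/Meyn (1995)), and test functions whose $k$-th partial derivative vanishes when buffer $k$ is empty are used by Meyn (2009). Applying these devices to the excess removes the need for convergence of processes, for recurrence, and for the existence or structure of an optimal fluid control.

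Sections 2 and 3 introduce the two control problems. Section 4 contains the lower bound, section 5 the estimate for the excess, and section 6 the proof of asymptotic optimality. Section 7 discusses the hypotheses.

## 2 The stochastic network problem

Vectors are row vectors and $|\cdot|$ is the Euclidean norm. We write $x^+$ for the componentwise positive part and $\mathbf 1=(1,\dots,1)$.

The state space is $S=\mathbb N_0^K$, the action space $U$ is a compact convex subset of a Euclidean space, and the cost rate is $c\cdot x$ with $c\in\mathbb R_+^K$. The intensities $q(x,u,x')$ are continuous in $u$. As in Bäuerle (2002), we assume throughout:

**(N1)** The set $D(x)$ of actions which allow no jump from $x$ out of $S$ is non-empty and compact.

**(N2)** There is an affine map $b:U\to\mathbb R^K$ with $\sum_{x'}(x'-x)q(x,u,x')=b(u)$ for all $u\in D(x)$.

**(N3)** The total jump rates are bounded by a constant $q>0$.

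We write $Q_ug(x)=\sum_{x'}q(x,u,x')g(x')$. A decision rule $f$ selects an action $f(x)\in D(x)$ in each state and so defines a Markov chain $X$. For $T\in[0,\infty]$ and $\beta>0$ let

$$V_{T,f}(x)=E^f_x\int_0^Tc\cdot X(t)\,dt,\qquad V_{\beta,f}(x)=E_x^f\int_0^\infty e^{-\beta t}c\cdot X(t)\,dt .$$

The infima over $f$ are denoted by $V_T(x)$ and $V_\beta(x)$.

Two further properties are used for asymptotic optimality, but not for the lower bound.

**(N4)** The jump sizes are bounded, and for each $y\in S$ there is a continuous map $u\mapsto u[y]$ from $U$ to $D(y)$ such that $b_k(u[y])\le b_k(u)$ whenever $y_k>0$.

**(N5)** There is a $\delta>0$ with $[-\delta,0]^K\subset b(U)$.

In the two standard models, (N4) always holds and (N5) follows from the traffic conditions.

**A. Scheduling problems**

The classes are partitioned into stations $C(1),\dots,C(J)$. Class $k$ has external arrival rate $\alpha_k\geq0$ and is served at rate $\mu_ku_k$, where $\mu_k>0$. After service a job moves to class $i$ with probability $p_{ki}$ and otherwise leaves. The matrix $P=(p_{ki})$ satisfies $P^n\to0$. Here

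$$U=\Big\{u\ge0 \;\Big|\; \sum_{k\in C(j)}u_k\le1\text{ for all }j\Big\},\qquad b_k(u)=\alpha_k+\sum_i\mu_iu_ip_{ik}-\mu_ku_k,$$

and $u\in D(y)$ means that $u_k=0$ whenever $y_k=0$. Put $u[y]_k=u_k1_{\{y_k>0\}}$. If $y_k>0$, passing from $u$ to $u[y]$ leaves the negative term of $b_k$ unchanged and does not increase the others. This is (N4).

We have $b(u)=\alpha-uA$ with $A=\operatorname{diag}(\mu)(I-P)$ and $A^{-1}\ge0$. The traffic conditions are $\rho_j:=\sum_{k\in C(j)}(\alpha A^{-1})_k<1$ for all $j$. If they hold, then $u=(\alpha+z)A^{-1}$ lies in $U$ for all small $z\ge0$, and $b(u)=-z$. This is (N5).

**B. Routing problems**

Jobs arrive at rate $\alpha$. An action is a pair $u=(r,v)\in[0,1]^{2K}$ with $\sum_kr_k=1$. Queue $k$ receives jobs at rate $\alpha r_k$ and is served at rate $\mu_kv_k$, where $\mu_k>0$ and $v_k$ must vanish if the queue is empty. Thus $b_k(u)=\alpha r_k-\mu_kv_k$, and replacing $v_k$ by $v_k1_{\{y_k>0\}}$ gives (N4).

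The traffic condition is $\alpha<\sum_k\mu_k$. If it holds, then for small $z\ge0$ the choice $r_k=\mu_k/\sum_i\mu_i$, $v_k=(\alpha r_k+z_k)/\mu_k$ is an action with drift $-z$. This is (N5).

We shall use *Dynkin's formula* in the following standard form. Suppose that jump sizes and rates are bounded, and let the chain $Y$ use the action $a(t,y)\in D(y)$ in state $y$ at time $t$, with $a$ measurable. Then

$$E\,g(\tau,Y(\tau))=g(0,Y(0))+E\int_0^\tau\big(\partial_t+Q_{a(t,Y(t))}\big)g(t,Y(t))\,dt$$

for every bounded stopping time $\tau$. Here $g$ is absolutely continuous in $t$, and $g$ and $\partial_tg$ grow at most exponentially in $y$, uniformly on bounded time intervals. All terms are integrable because the number of jumps is dominated by a Poisson variable.

## 3 The fluid problem

A *fluid solution* from $x$ is a path

$$x(t)=x+\int_0^tb(u(s))\,ds\ \ge\ 0,\qquad t\ge0,$$

where $u(\cdot)$ is measurable with values in $U$. Let $V_T^F(x)$ be the infimum of $\int_0^Tc\cdot x(t)\,dt$ over these paths, and put $V^F=V^F_\infty$. The discounted value $V^F_\beta$ is defined in the same way. The map $x(\cdot)\mapsto\gamma x(\cdot/\gamma)$ is a bijection between the fluid solutions from $x$ and those from $\gamma x$. Hence

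$$V^F_{\gamma T}(\gamma x)=\gamma^2V_T^F(x). \tag{2}$$

Let $V^0(x)$ be the infimum of the total cost over the fluid solutions from $x$ which reach $0$ in finite time and stay there.

**Lemma 1:**
Under (N5), $\ \lim_{T\to\infty}V_T^F(x)=V^F(x)=V^0(x)<\infty$ for all $x\in\mathbb R_+^K$.

**Proof:** By (N5) we can move from any $z\ge 0$ straight to $0$ at speed $\delta$ and then stay there. This costs $(c\cdot z)|z|/(2\delta)$. Hence $V_T^F\le V^F\le V^0<\infty$.

Now take a fluid solution from $x$ with cost $W$ on $[0,T]$. It satisfies $|x(s)|\le M(1+s)$ with $M=|x|+\max_U|b|$. Since $\int_0^T(1+s)^{-1}ds=\log(1+T)$, there is an $s\le T$ with $(1+s)\,c\cdot x(s)\le W/\log(1+T)$. Switch to the straight line at time $s$, and take the infimum over all fluid solutions. This gives

$$V^0(x)\le\Big(1+\frac{M}{2\delta\log(1+T)}\Big)V^F_T(x).$$

Now let $T\to\infty$. □

## 4 A lower bound

**Theorem 2:**
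Under (N1)–(N3), for all $x\in S$, $T\in[0,\infty]$ and $\beta>0$,

$$V_T^F(x)\le V_T(x),\qquad V_\beta^F(x)\le V_\beta(x).$$

**Proof:** Fix a rule $f$ with generator $Q_f$. Let $Z$ be the discrete time chain started at $x$ with transition matrix $I+Q_f/q$. The law of $X(t)$ is the mixture of the laws of the $Z(n)$ with weights $p_n(t)=e^{-qt}(qt)^n/n!$.

Put $z_n=EZ(n)$ and $u_n=Ef(Z(n))\in U$. By (N2), $z_{n+1}=z_n+b(u_n)/q$, so $z_n=O(n)$. We may therefore differentiate $x(t):=EX(t)=\sum_np_n(t)z_n\ge0$ termwise:

$$\dot x(t)=q\sum_np_n(t)(z_{n+1}-z_n)=b\Big(\sum_np_n(t)u_n\Big).$$

The argument of $b$ lies in $U$, so $x(\cdot)$ is a fluid solution. By Tonelli's theorem it has the same cost as $f$ under each criterion. □

## 5 Following a fluid solution

Assume (N4), and let $\sigma^2$ be an upper bound for $\sum_{y'}|y'-y|^2q(y,u,y')$ over all $y\in S$ and $u\in D(y)$. For $z\in\mathbb R^K_+$ define the squared excess

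$$\varphi_z(y)=|(y-z)^+|^2 .$$

**Lemma 3:**
Suppose that (N4) holds.

a) For all $y\in S$, $z\in\mathbb R_+^K$ and $u\in U$,

$$Q_{u[y]}\varphi_z(y)\le2(y-z)^+\cdot b(u)+\sigma^2. \tag{3}$$

b) Let $x(\cdot)$ be a fluid solution with control $u(\cdot)$ and $x(0)\in S$. Let $Y$ start at $x(0)$ and use the action $u(t)[y]$ in state $y$ at time $t$. Then

$$E\,|(Y(t)-x(t))^+|^2\le\sigma^2t,\qquad t\ge0. \tag{4}$$

**Proof:** a) For real $a,d$ we have $((a+d)^+)^2\le(a^++d)^2$. Applied to each coordinate, this gives

$$\varphi_z(y')-\varphi_z(y)\le2(y-z)^+\cdot(y'-y)+|y'-y|^2.$$

Summing against the intensities, we get $Q_{u[y]}\varphi_z(y)\le2(y-z)^+\cdot b(u[y])+\sigma^2$. Only coordinates with $y_k>z_k\ge0$ contribute to the inner product. For these, $b_k(u[y])\le b_k(u)$ by (N4).

b) The function $g(t,y)=\varphi_{x(t)}(y)$ satisfies $\partial_tg=-2(y-x(t))^+\cdot b(u(t))$ for almost all $t$. By (3), $(\partial_t+Q_{u(t)[y]})g\le\sigma^2$. Since $g(0,Y(0))=0$, Dynkin's formula gives (4). □

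## 6 Asymptotic optimality

Fix $x\in S$ and let $\gamma\to\infty$ through values with $\gamma x\in S$. If $X$ starts at $\gamma x$ and is controlled by $f$, the scaled process $\gamma^{-1}X(\gamma t)$ has the following expected cost on $[0,T]$:

$$V^\gamma_{T,f}(x)=\gamma^{-2}V_{\gamma T,f}(\gamma x).$$

**Definition:**
The rule $f$ is *asymptotically optimal* if, for all $x\in S$,

$$\liminf_{T\to\infty}\,\liminf_{\gamma\to\infty}V^\gamma_{T,f}(x)=V^F(x)<\infty .$$

**Theorem 4:**
Suppose that (N4) and (N5) hold. Let $(G,h)$ solve (1), with $0\le h(y)\le L(1+|y|^2)$ for some constant $L$. Then every minimizer $f$ of (1) is asymptotically optimal. The lower limits in the definition may be replaced by upper limits, and $\gamma^{-2}h(\gamma x)\to V^F(x)$.

**Proof:** By (1), $c\cdot y+Q_uh(y)\ge G$ for all $u\in D(y)$, with equality for $u=f(y)$. Hence, for any chain $Y$ which starts at $y$ and uses admissible actions $a(t,\cdot)$, Dynkin's formula gives

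$$h(y)+G\tau\le E\int_0^\tau c\cdot Y(t)\,dt+E\,h(Y(\tau)),\qquad \tau\ge0, \tag{5}$$

with equality under $f$.

First use the equality with $y=\gamma x$ and $\tau=\gamma T$. Together with $h\ge0$, Theorem 2 and (2), it yields

$$V_T^F(x)\le V^\gamma_{T,f}(x)\le\frac{h(\gamma x)}{\gamma^2}+\frac{GT}{\gamma}. \tag{6}$$

Next take a fluid solution $x(\cdot)$ from $x$ which vanishes from some time $s$ on, and let $W$ be its cost. The solution $\gamma x(\cdot/\gamma)$ has cost $\gamma^2W$ and vanishes at $\tau=\gamma s$. Let $Y$ follow it as in Lemma 3 b). From (4), $c\ge0$ and the Cauchy–Schwarz inequality we obtain

$$E\,c\cdot Y(t)\le c\cdot\gamma x(t/\gamma)+|c|\sigma\sqrt t,\qquad E|Y(\tau)|^2\le\sigma^2\tau .$$

Inserting these bounds in (5) gives

$$h(\gamma x)\le\gamma^2W+|c|\sigma\tau^{3/2}+L(1+\sigma^2\tau)-G\tau=\gamma^2W+O(\gamma^{3/2}).$$

Therefore $\limsup_\gamma\gamma^{-2}h(\gamma x)\le V^0(x)$.

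By (6), all limit points of $V^\gamma_{T,f}(x)$ and of $\gamma^{-2}h(\gamma x)$ as $\gamma\to\infty$ lie in the interval $[V_T^F(x),V^0(x)]$. By Lemma 1, this interval shrinks to the finite number $V^F(x)$ as $T\to\infty$. □

## 7 The role of the hypotheses

We first show that Theorem 4 covers the solution of (1) in Corollary 6 of Bäuerle (2002). That solution is obtained under the traffic conditions by the method of Sennott (1989), as a pointwise limit of $V_\beta-V_\beta(\xi)$ along a sequence $\beta\downarrow0$, for a fixed state $\xi$. We use the standard fact that the discounted problem has a decision rule which is optimal among all non-anticipating policies.

**Corollary 5:**
Consider a scheduling or routing problem, and let $(G,h)$ be a finite solution of (1) with $h\geq 0$. The conclusions of Theorem 4 hold in each of the following cases.

a) The traffic conditions hold, and $h$ is a pointwise limit of functions $V_\beta-V_\beta(\xi)$.

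b) All $c_k$ are positive, and $h(y)\le L(1+|y|^2)$ for some $L$.

**Proof:** a) We have to check the growth of $h$. Choose $u^\circ\in U$ with $b(u^\circ)=-\delta\mathbf 1$ and put $\kappa=|c|/\delta$. By (3) with $z=0$,

$$c\cdot y+\kappa\,Q_{u^\circ[y]}\varphi_0(y)\le\kappa(\sigma^2-\delta\,\mathbf 1\cdot y)\le0$$

outside the finite set $F=\{y\in S\mid \delta\,\mathbf 1\cdot y\le\sigma^2\}$. By Dynkin's formula, the expected cost of the rule $u^\circ[\cdot]$ from $y$ until it enters $F$ is at most $\kappa|y|^2$. Switching to a discount optimal rule at that moment shows that

$$V_\beta(y)\le\kappa|y|^2+\max_FV_\beta .$$

Subtract $V_\beta(\xi)$ and pass to the limit to get $h(y)\le\kappa|y|^2+\max_Fh$.

b) We have to check the traffic conditions. Inequality (6) was derived without (N5), and it gives $V_T^F(\mathbf 1)\le LK$ for all $T$.

Suppose that a traffic condition fails. Then there is a $w\ge0$, $w\ne0$, with $w\cdot b(u)\ge0$ for all $u\in U$. For routing, take $w=\mathbf 1$. For scheduling with $\rho_j\ge1$, take $w_i=\sum_{k\in C(j)}(A^{-1})_{ik}$, so that $w\cdot b(u)=\rho_j-\sum_{k\in C(j)}u_k$.

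Every fluid solution from $\mathbf 1$ then satisfies $w\cdot x(t)\ge w\cdot\mathbf 1>0$. Since $c\ge\varepsilon w$ for some $\varepsilon>0$, we get $V_T^F(\mathbf 1)\to\infty$, a contradiction. □

Average cost optimality equations are known to have extraneous solutions (cf. Arapostathis (2013) for diffusions). The following example shows that such solutions have to be excluded from Theorem 7 of Bäuerle (2002).

**Example:**
Take one station with two classes, whose jobs leave after service. Let $\alpha=(1,0)$, $\mu=(3,1)$ and $c=(4,16)$, so that $\rho=1/3$. Let $f$ be the non-idling rule which gives priority to class 1. Put $G=2$ and

$$h(m,n)=m(m+1)+8mn+12n(n+1)+2n+(3^m-1)1_{\{n\ge1\}}\ \ge 0 .$$

*The pair $(G,h)$ solves (1), and $f$ is a minimizer.* The differences

$$\begin{aligned}
\Delta_1(m,n)&=h(m,n)-h(m-1,n)=2m+8n+2\cdot3^{m-1}1_{\{n\ge1\}}, && m\ge1,\\
\Delta_2(m,n)&=h(m,n)-h(m,n-1)=8m+24n+2+(3^m-1)1_{\{n=1\}}, && n\ge1,
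\end{aligned}$$

are positive. With the terms of empty buffers omitted,

$$Q_uh(m,n)=\Delta_1(m+1,n)-3u_1\Delta_1(m,n)-u_2\Delta_2(m,n).$$

For $m,n\ge1$ we have $3\Delta_1-\Delta_2\ge3^m-2m-1\ge0$, so $f$ is a minimizer. Substitution gives $Q_fh(m,n)=2-4m-16n$ in every state, which is (1).

*The rule $f$ is average cost optimal, with cost $G$.* Equality in (5) shows that its average cost is at most $2$. Under any rule, class 1 dominates an M/M/1 queue with load $1/3$, whose stationary mean is $1/2$. Hence no rule has average cost below $2$.

*The rule $f$ is not asymptotically optimal.* Let $x=(1,1)$. By the law of large numbers, the scaled process under $f$ converges to the following path. Class 1 empties at rate $2$ while class 2 waits, and then class 2 empties at rate $2/3$. This path costs $1+8+12=21$. By Fatou's lemma, $\liminf_\gamma V^\gamma_{T,f}(x)\ge21$ for $T\ge2$. But the fluid solution which serves class 2 first costs $14$ on $[0,1]$ and $4$ afterwards, so $V^F(x)\le18$.

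**Remark:**
For the abstract model, (N4) cannot simply be omitted either, because (N1)–(N3) allow fluid actions which the network may never use. Take $K=1$, $c=1$ and $U=[0,2]$. Let there be a jump from $x$ to $x-1$ at rate $u$, and a jump out of $S$ at rate $(u-1)^+$. Then $b(u)=-u$, $D(0)=\{0\}$, and $D(x)=[0,1]$ for $x\ge1$. The pair $G=0$, $h(x)=x(x+1)/2$ solves (1). Its minimizer has limiting scaled cost $x^2/2$, whereas $V^F(x)=x^2/4$.
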